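\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\SetArgSty{textrm}
\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mech}{\mathrm{MECH}}
\newcommand{\E}{\mathbb{E}}

\title{\bf A Short Proof of the Tight Bound for Truthful Facility Location with Candidate Locations and Limited Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of building one of $k\geq2$ facilities at a candidate location in $[0,1]$, for agents whose positions and approval preferences are private. The main theorem of Kanellopoulos and Voudouris (2025) states that the best approximation of the social welfare achievable by a randomized strategyproof mechanism is exactly $k$. We give a short proof of the upper bound, for every $k$ and arbitrary approval sets, using a new mechanism. When the candidate locations all lie on one side of $1/2$, which is the difficult case, the mechanism selects each facility with probability proportional to a power of its number of approvals. The analysis is then a single application of the weighted AM--GM inequality. For the setting where the positions are known, we also give a short analysis of their deterministic mechanism, which lowers its guarantee from roughly $2.325$ to $(1+\sqrt{13})/2<2.303$.
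\end{abstract}

\section{Introduction}\label{sec:intro}
Deciding where to build a public facility is a standard test case for approximate mechanism design without money \citep{PT13}. The planner wants the facility to be close to its users, but must learn their positions from the users themselves. A mechanism for this task is \emph{strategyproof} if lying never helps, and it is evaluated by comparing the welfare it produces with the optimal one.

Often the planner must also decide \emph{what} to build. A town might afford either a library or a swimming pool, with each resident interested in one, both, or neither. \citet{DFV23} modeled this situation with agents in $[0,1]$ who have approval preferences over the facilities, and \citet{KV25} added the requirement that the location be taken from a given set of candidates. This requirement changes the answer considerably. They show that no deterministic strategyproof mechanism has a bounded approximation ratio, and their main theorem is that, with $k$ facilities, the best ratio of a randomized one is exactly $k$.

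The lower bound in this theorem takes a few lines. The upper bound is derived from a mechanism with five cases, three of which use probabilities given by rational functions of the parameters. Its analysis splits further according to the positions of the agents, whether the most approved facility is optimal, and whether that facility has a majority. Our aim is to remove this case analysis.

\subsection{Our Contribution}
In Section~\ref{sec:general} we give a self-contained proof of the tight bound of $k$. As in the original statement, $k\geq2$ is arbitrary, the agents may lie about both positions and preferences, and strategyproofness is in expectation. Each agent may approve any set of facilities.

Our mechanism has two cases. If $1/2$ lies between the extreme candidate locations, it builds the most approved facility at a random location with mean $1/2$. Otherwise, it uses the candidate location $c$ nearest to $1/2$, and selects a facility with $n_j$ approvals with probability proportional to
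\[
n_j^{(1-\delta)/\delta},\qquad\text{where }\delta=|2c-1|.
\]
This distribution is the new ingredient. It is strategyproof because the weight of a facility is non-decreasing in its own approvals and depends on nothing else that is reported. The exponent is chosen so that the weighted AM--GM inequality turns the welfare guarantee into the identity that probabilities sum to $1$. No optimization is needed, and the mechanism is the same for all $k$. Changing the mechanism also closes a gap, since the one stated by \citet{KV25} can be manipulated when $k=3$ (Remark~\ref{rem:original}).

In Section~\ref{sec:positions} we turn to the other upper bound that \citet{KV25} prove for all $k$, which concerns deterministic mechanisms when the positions are known. Here we keep their mechanism and shorten its analysis. The resulting guarantee is $(1+\sqrt{13})/2<2.303$, in place of roughly $2.325$.

\subsection{Related Work}
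The closest work is that of \citet{KV25}, and we know of no other proof of their theorem. We take from them the model, the lower bound (Theorem~\ref{thm:lower}), the two elementary estimates in \eqref{eq:estimates}, the idea of randomizing between the extreme candidate locations, and Mechanism~\ref{mech:known}. Everything we use is proved below.

In the model without candidate locations, the Middle mechanism of \citet{DFV23} builds the most approved facility at $1/2$ and has approximation ratio $2$. The first case of our mechanism simulates it. For two facilities and known preferences, the same paper studies a Proportional mechanism, which selects a facility with probability proportional to its approvals. Our distribution coincides with that one when $\delta=1/2$.

The incentive arguments we use are of a kind familiar from approval voting with dichotomous preferences \citep{BF78,BMS05}. Selecting an alternative with probability proportional to a weight is the classical choice rule of \citet{Luce59}. Our contribution is the choice of weights and the resulting analysis.

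Candidate locations have also been studied for cost objectives, in models where there is no choice of which facility to build \citep{FFG16,TWZZ20,KV26}. The survey of \citet{CFLLW21} covers the wider literature.

\section{The Model}\label{sec:model}
An instance has $n\geq2$ agents, facilities $F_1,\dots,F_k$ with $k\geq2$, and a publicly known, non-empty, finite set $C\subseteq[0,1]$ of \emph{candidate locations}. We write $L=\min C$ and $R=\max C$. Agent $i$ has a \emph{position} $x_i\in[0,1]$ and an \emph{approval set} $A_i\subseteq[k]$, which may be empty. Let $N_j=\{i:j\in A_i\}$ and $n_j=|N_j|$.

A \emph{solution} $(j,x)\in[k]\times C$ builds $F_j$ at $x$. It gives agent $i$ the \emph{utility}
\[
v_i(x)=1-|x_i-x|
\]
if $j\in A_i$, and utility $0$ otherwise. Its \emph{social welfare} is therefore $\SW(j,x)=\sum_{i\in N_j}v_i(x)\leq n_j$.

A \emph{mechanism} maps the reports of the agents to a distribution over solutions. It is \emph{strategyproof} if, whatever the others report, each agent maximizes her expected utility by reporting her true position and approval set. For a given instance, $\mech$ denotes the expected social welfare of the mechanism, $(o,y)$ denotes an optimal solution, and $\opt=\SW(o,y)$. The \emph{approximation ratio} is at most $\rho$ if $\opt\leq\rho\cdot\mech$ on every instance.

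Reflecting $[0,1]$ about $1/2$ preserves all utilities, which lets us omit symmetric cases. We use the convention $0^0=1$. We also use the weighted AM--GM inequality, which states that $\delta a+(1-\delta)b\geq a^{\delta}b^{1-\delta}$ for all $a,b\geq0$ and $\delta\in[0,1]$.

\section{General Setting}\label{sec:general}
Throughout this section, both positions and approval sets are private. To have the whole theorem in one place, we begin with the lower bound and its original argument.

\begin{theorem}[\citealp{KV25}]\label{thm:lower}
For every $k\geq2$, no randomized strategyproof mechanism has approximation ratio below $k$, even if the approval sets are public.
\end{theorem}

\begin{proof}
Let $C=\{1\}$, and place $k$ agents at $\varepsilon\in(0,1)$, with agent $j$ approving only $F_j$. Some facility $F_j$ is selected with probability at most $1/k$. Now move agent $j$ to $1$. The probability of $F_j$ is still at most $1/k$, since otherwise she would gain in the first instance by reporting position $1$. In the second instance $\opt=1$ and $\mech\leq1/k+\varepsilon$. Letting $\varepsilon\to0$ proves the claim.
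\end{proof}

The matching upper bound is achieved by Mechanism~\ref{mech:general}, which ignores the reported positions and distinguishes two cases.
\begin{itemize}
\item (Case 1) $L\leq1/2\leq R$. There is a random location in $\{L,R\}$ with mean $1/2$, and we build the most approved facility there.
\item (Case 2) $L>1/2$ or $R<1/2$. We use the candidate location $c$ nearest to $1/2$ and randomize over the facilities. The nearer $c$ is to an end of the interval, the less an approval guarantees about welfare, and the less we favor popular facilities. The distribution is uniform when $c\in\{0,1\}$, and it concentrates on the most approved facilities as $c\to1/2$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Private positions and preferences}\label{mech:general}
\eIf{$L\leq1/2\leq R$}{
  draw $X\in\{L,R\}$ from the distribution with $\E[X]=1/2$\;
  build at $X$ the facility with the largest $n_j$, breaking ties by smallest index\;
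}{
  $c\gets$ the candidate location nearest to $1/2$\;
  $\delta\gets|2c-1|\in(0,1]$\;
  $w_j\gets n_j^{(1-\delta)/\delta}$ for each $j\in[k]$\;
  build $F_j$ at $c$ with probability $p_j=w_j/\sum_{\ell}w_\ell$ (if all weights are $0$, build $F_1$ at $c$)\;
}
\end{algorithm}

\begin{theorem}\label{thm:sp}
Mechanism~\ref{mech:general} is strategyproof.
\end{theorem}

\begin{proof}
The location is independent of the reports and of the selected facility. Hence, agent $i$ cares only about the probability that the selected facility is in $A_i$, and we may assume that $A_i\neq\varnothing$. Compared with the truth, a misreport cannot raise $n_j$ for $j\in A_i$ and cannot lower $n_j$ for $j\notin A_i$.

In (Case 1), either the truthful winner is in $A_i$, or it beats every facility in $A_i$ and still does so after the misreport.

In (Case 2), truthful reporting gives the probability $a/(a+b)$, where $a=\sum_{j\in A_i}w_j>0$ and $b=\sum_{j\notin A_i}w_j$. If $b=0$, this equals $1$. Otherwise, a misreport leads to totals $a'\leq a$ and $b'\geq b>0$, so $a'/(a'+b')\leq a/(a+b)$.
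\end{proof}

\begin{theorem}\label{thm:ratio}
For every $k\geq2$, Mechanism~\ref{mech:general} has approximation ratio at most $k$.
\end{theorem}

\begin{proof}
We may assume that $\opt>0$, so that $n_o\geq\opt>0$.

\medskip\noindent
{\bf (Case 1).} The function $x\mapsto\E|x-X|$ is convex and equals $1/2$ at $x=0$ and at $x=1$, so it is at most $1/2$ on $[0,1]$. Thus $\mech\geq\frac12\max_jn_j\geq\opt/2\geq\opt/k$.

\medskip\noindent
{\bf (Case 2).} By symmetry, let $c=L>1/2$, so that $\delta=2c-1$. Every agent has $v_i(c)\geq1-c$. Also, $v_i(c)\geq v_i(y)$ if $x_i\leq c$, because $y\geq c$, while $v_i(c)\geq c$ if $x_i>c$. Either way, $v_i(c)\geq c\cdot v_i(y)$. Summing over the agents gives
\begin{equation}\label{eq:estimates}
\SW(j,c)\geq(1-c)\,n_j\quad\text{for all }j,\qquad\text{and}\qquad\SW(o,c)\geq c\cdot\opt.
\end{equation}
Let $r_j=n_j/n_o$. By the choice of weights, $p_j=p_o\,r_j^{(1-\delta)/\delta}$, that is, $p_j^{\delta}=p_o^{\delta}\,r_j^{1-\delta}$. Therefore,
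\begin{align*}
\frac{\mech}{\opt}
&\geq c\,p_o+(1-c)\sum_{j\neq o}p_jr_j
&&\text{by \eqref{eq:estimates} and $\opt\leq n_o$}\\
&=\delta\,p_o+\frac{1-\delta}{2}\sum_{j\in[k]}p_jr_j
&&\text{as $r_o=1$ and $\delta=2c-1$}\\
&\geq\frac1k\sum_{j\in[k]}\Big(\delta\,p_o+(1-\delta)\,p_jr_j\Big)
&&\text{as $k\geq2$}\\
&\geq\frac1k\sum_{j\in[k]}p_o^{\delta}\,(p_jr_j)^{1-\delta}
&&\text{by AM--GM}\\
&=\frac1k\sum_{j\in[k]}p_j=\frac1k.
&&\qedhere
\end{align*}
\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:sp} and \ref{thm:ratio} together give the main theorem.

\begin{corollary}\label{cor:main}
For every $k\geq2$, the best approximation ratio of a randomized strategyproof mechanism is exactly $k$. This holds when both positions and approval sets are private, and also when only the positions are private.
\end{corollary}

The following two remarks are not needed for the proof.

\begin{remark}\label{rem:group}
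Mechanism~\ref{mech:general} is in fact a lottery over deterministic mechanisms, in each of which no coalition can make all of its members strictly better off by lying. In (Case 1), draw $X$ in advance and give $F_j$ the score $n_j$. In (Case 2), draw independent rate-$1$ exponential variables $\xi_1,\dots,\xi_k$ in advance and give $F_j$ the score $w_j/\xi_j$. Select the facility with the highest score, breaking ties by smallest index. In (Case 2) this reproduces the distribution of the mechanism, by the standard formula for the minimum of independent exponentials.

Once the draws are fixed, so is the location. Agents who strictly gain must therefore approve the new winner and not the old one. Their lies cannot raise the score of the former or lower that of the latter, so the winner cannot have changed.
\end{remark}

\begin{remark}\label{rem:original}
Mechanism~1 of \citet{KV25}, as stated in the May 2025 preprint, is not strategyproof. Let $k=3$ and $C=\{3/4,1\}$. Take seven agents at $3/4$, each approving one facility, with $(n_1,n_2,n_3)=(3,2,2)$. The fourth case of that mechanism applies. It builds the most approved facility at $L=3/4$ with probability
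\[
\frac{n_1-\frac{k}{k-1}(1-L)(n-n_1)}{kLn_1-\frac{k}{k-1}(1-L)(n-n_1)}=\frac{3-3/2}{27/4-3/2}=\frac27,
\]
and each of the other two with probability $5/14$. If a supporter of $F_1$ reports $F_2$ instead, the counts become $(2,3,2)$, and the probability of $F_1$ rises from $2/7$ to $5/14$. Corollary~\ref{cor:main} shows that the bound of $k$ stated in that paper is nevertheless correct.
\end{remark}

\section{Known Positions}\label{sec:positions}
We now suppose that the positions are public, so that an agent can lie only about her approval set. Mechanism~\ref{mech:known} is the deterministic mechanism of \citet{KV25} for this setting, with parameter $\theta\in(0,1/2]$. We state it as an election among the solutions that use a set $D$ of one or two locations, and we fix the tie-breaking.

\begin{algorithm}[ht]
\caption{Known positions \citep{KV25}}\label{mech:known}
\eIf{$C\cap[\theta,1-\theta]\neq\varnothing$, or $L>1/2$, or $R<1/2$}{
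  $D\gets\{c\}$, where $c$ is a candidate location nearest to $1/2$\;
}{
  $D\gets\{c_1,c_2\}$, where $c_1=\max\big(C\cap[0,\theta)\big)$ and $c_2=\min\big(C\cap(1-\theta,1]\big)$\;
}
assign each agent to her nearest location in $D$\;
give each $(j,x)\in[k]\times D$ the score $\sum v_i(x)$, summing over the agents $i\in N_j$ assigned to $x$\;
return the solution with the highest score\;
(ties between locations, and between solutions, are broken by fixed orders)
\end{algorithm}

\begin{theorem}\label{thm:known:sp}
If the positions are public, Mechanism~\ref{mech:known} is strategyproof.
\end{theorem}

\begin{proof}
The reports affect neither $D$ nor the assignment. Suppose that a lie of agent $i$ changes the outcome from $s$ to a solution $s'$ that she strictly prefers. She approves the facility of $s'$, so the lie did not raise the score of $s'$, and hence it lowered the score of $s$. This means that she approves the facility of $s$ and is assigned to its location. But then no solution in $[k]\times D$ is better for her than $s$, a contradiction.
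\end{proof}

\begin{theorem}\label{thm:known:ratio}
For every $k\geq2$ and $\theta\in(0,1/2]$, Mechanism~\ref{mech:known} has approximation ratio at most
\[
\max\left\{\frac1\theta,\ \frac1{1-\theta}+\frac1{1+2\theta}\right\}.
\]
\end{theorem}

\begin{proof}
The welfare of a solution is at least its score, so $\mech$ is at least the score of every solution in $[k]\times D$.

\medskip\noindent
{\bf (Case 1) $D=\{c\}$.} Here $\mech\geq\SW(o,c)$. If $c\in[\theta,1-\theta]$, then $v_i(c)\geq\theta$ for every agent, and so $\SW(o,c)\geq\theta\cdot\opt$. Otherwise, $C$ lies on one side of $1/2$, and \eqref{eq:estimates} gives $\SW(o,c)\geq\opt/2\geq\theta\cdot\opt$.

\medskip\noindent
{\bf (Case 2) $D=\{c_1,c_2\}$.} No candidate location lies strictly between $c_1$ and $c_2$, so by symmetry we may assume that $y\leq c_1$. Let $\Delta=c_1-y\in[0,\theta]$.
\begin{itemize}
\item Suppose that $i$ is assigned to $c_1$. If $x_i\geq c_1$, then $v_i(y)\leq v_i(c_1)$. If $x_i<c_1$, then $v_i(y)\leq v_i(c_1)+\Delta$ and $v_i(c_1)\geq1-\theta$. Either way,
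\[
v_i(y)\leq\Big(1+\frac{\Delta}{1-\theta}\Big)v_i(c_1).
\]
\item Suppose that $i$ is assigned to $c_2$. Then $x_i-c_1\geq(c_2-c_1)/2\geq1/2-\theta$, so $v_i(c_1)\leq1/2+\theta$. Since also $v_i(c_1)\leq v_i(c_2)$,
\[
v_i(y)=v_i(c_1)-\Delta\leq\Big(1-\frac{\Delta}{1/2+\theta}\Big)v_i(c_2).
\]
\end{itemize}
Both coefficients are positive. Summing over $i\in N_o$, and bounding the scores of $(o,c_1)$ and $(o,c_2)$ by $\mech$, we get
\[
\opt\leq\Big(2+\frac{\Delta}{1-\theta}-\frac{\Delta}{1/2+\theta}\Big)\mech.
\]
The factor is affine in $\Delta$. It equals $2\leq1/\theta$ at $\Delta=0$, and $\frac1{1-\theta}+\frac1{1+2\theta}$ at $\Delta=\theta$.
\end{proof}

Since $\frac{1}{1+2\theta}\leq1-\theta$ on $(0,1/2]$, Theorem~\ref{thm:known:ratio} implies the bound $\max\{\frac1\theta,\,1-\theta+\frac1{1-\theta}\}$ of \citet{KV25} for every such $\theta$. The two terms of our bound are equal when $3\theta^2+\theta=1$, which gives the following.

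\begin{corollary}
If the positions are public, then for every $k\geq2$, Mechanism~\ref{mech:known} with $\theta=(\sqrt{13}-1)/6$ is deterministic, strategyproof, and has approximation ratio at most $(1+\sqrt{13})/2<2.303$.
\end{corollary}

\section{Conclusion and Open Problems}\label{sec:open}
We proved the tight bound of $k$ for randomized strategyproof mechanisms by weighting each facility by a power of its number of approvals, which reduces the analysis to the AM--GM inequality. For known positions, a short argument gave a slightly better guarantee for the existing deterministic mechanism.

The best deterministic ratio for known positions remains open. It lies between the lower bound of $3/2$ of \citet{KV25} and $(1+\sqrt{13})/2$, and their upper bound of $2$ for $k=2$ makes it natural to ask whether $2$ is achievable for all $k$. Another question is whether power weights remain useful when several facilities are to be built. An agent then cares about more than the probability of a single event, so a new incentive argument would be needed.

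\end{document}
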